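\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmax}{\lambda_{max}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the tuning parameter selection rules for nuclear
norm regularized regression\par}
\medskip
(Claude. Autonomous unpublished manuscript)
\end{center}

\noindent\textbf{Summary:} Shang and Kong gave four rules, PSR, PSRi, PSRfn and
PSR+, which bound the rank of the estimator in nuclear norm regularized
multivariate linear regression (NMLR) before it is computed. We give a short
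proof of their main theorem, the rule PSR+. It consists of a rank-one
perturbation of the estimator, one identity with nonnegative terms, and one
test vector. No duality theorem, subdifferential formula or nonexpansiveness
property is used. The other three rules follow from the same lines. Separately,
we prove that PSR+ is the strongest of the four rules, a claim whose original
justification rests on a set inclusion that can fail.

\medskip
\noindent\emph{Keywords:} Multivariate linear regression, Nuclear norm, Tuning
parameter, Safe screening, Rank-one perturbation

\section{Introduction}

Many data sets carry a large number of responses as well as a large number of
predictors. In genomics, for example, hundreds of expression levels may be
regressed on hundreds of genetic measurements taken from far fewer patients.
It is then natural to look for a coefficient matrix of low rank, and nuclear
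norm regularized multivariate linear regression (NMLR) is a standard convex way
to do so, see, e.g., Yuan et al. (2007). The user of NMLR chooses a tuning
parameter rather than a rank, and would like to know beforehand which
parameters keep the rank below a given number.

For LASSO, the corresponding question is answered by the safe screening rules
initiated by El Ghaoui et al. (2012). Wang et al. (2015) used properties of
projections to place the dual solution in a small ball, which gives the rule
EDPP. Liu et al. (2014) located the dual solution by two variational
inequalities, one at each of two tuning parameters. Yamada and Yamada (2021)
extended this to all norm penalties by Fenchel--Rockafellar duality, and
described the EDPP ball as the smallest ball around the resulting region. Tran
et al. (2023) recovered the EDPP ball and many others from a refined
Fenchel--Young inequality. For the nuclear norm, Zhou and Zhao (2015) studied
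the screening of subspaces, and Fan et al. (2021) the identification of atoms
from approximate dual solutions. Shang and Kong (2019a) turned the balls of Wang
et al. into four rank bounds for NMLR, ending with their main theorem PSR+.
Shang and Kong (2019b) gave a related bound in terms of the duality gap.

The shortest proof of PSR+ that we can assemble from these works has four
stages. Strong duality ties the estimator to the dual solution at the new
tuning parameter. The subdifferential formula of Watson (1992) turns this tie
into a statement about rank. The argument of Liu et al. or of Tran et al. puts
the dual solution in a ball. Finally, Weyl's inequality controls singular
values on that ball. Yet the dual solution at the new parameter appears in
neither the hypothesis nor the conclusion of PSR+. So we ask, \emph{can the
rule be proved without it?}

It can. We work with the residual of the estimator, and never need to know that
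it solves a dual problem. Perturbing the estimator by a rank-one matrix shows
how the residual acts on the singular vectors of the estimator. This one fact
is then used twice: it gives the ball, through an identity, and it gives the
rank bound, through a test vector. The complete proof is Appendix A. It assumes
only the singular value decomposition and the elementary properties of the
matrix norms.

The gain lies in what is left out, and the ingredients that remain have known
sources. The ball is that of Wang et al. (2015). Lemma \ref{lem:res} is the
familiar optimality condition for the nuclear norm (Watson, 1992; Bach, 2008),
here proved directly. The two nonnegative terms of our identity correspond to
the two inequalities of Liu et al. (2014), and the sign in Lemma
\ref{lem:normal} was noted for LASSO by them and by Wang et al. The test vector
is chosen as in the classical proof of Weyl's inequality (Horn and Johnson,
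2013).

To sum up, this paper does three things.
\begin{enumerate}
\item[(i)] It proves PSR+ from first principles, for arbitrary data, for every
solution of NMLR, and for the whole range of reference parameters.
\item[(ii)] It reads off PSR, PSRi and PSRfn from the same proof, together with
explicit sequences of tuning parameters.
\item[(iii)] It repairs the comparison of the four rules. This part is not
needed for (i) or (ii).
\end{enumerate}

Section 2 introduces the model and two lemmas. Section 3 states the rules and
compares them. Section 4 works out two small examples, and Section 5 concludes.
The proofs are collected in the appendices.

\section{Preliminaries}

This section fixes the notation and states the two facts on which the proof
rests.

Let $X\in\R^{n\times p}$ be the prediction matrix, $Y\in\R^{n\times q}$ the
response matrix, and $r=\min\{p,q\}$. We write
$\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, and
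$\|M\|_*$, $\|M\|_F$, $\|M\|_2$ for its nuclear, Frobenius and spectral norms.
The inner product is $\ip{M}{M'}=\mathrm{tr}(M^TM')$, and $\|w\|$ is the
Euclidean length of a vector. For $\lambda>0$, NMLR is the problem
\begin{equation}\label{eq:P}
\min_{B\in\R^{p\times q}}\Big\{\tfrac12\|Y-XB\|_F^2+\lambda\|B\|_*\Big\}.
\end{equation}
The objective is continuous and coercive, so a solution exists. It need not be
unique, and $B^*(\lambda)$ stands for any solution. Put
\begin{equation}\label{eq:D}
\Omega_D=\big\{E\in\R^{n\times q}\ \big|\ \|X^TE\|_2\le1\big\},\qquad
C^*(\lambda)=\operatorname*{argmin}_{E\in\Omega_D}\|E-Y/\lambda\|_F .
\end{equation}
The set $\Omega_D$ is closed and convex and contains $0$. The matrix
$C^*(\lambda)$ is the dual solution of Shang and Kong (2019a), and we need
nothing about it beyond the definition \eqref{eq:D}.

\begin{Lemma}\label{lem:res}
Let $B$ solve \eqref{eq:P}, with singular value decomposition
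$B=\sum_{j=1}^k s_ju_jv_j^T$, where $k=\rank(B)$ and all $s_j>0$. Then the
scaled residual $C=(Y-XB)/\lambda$ satisfies
\[
C\in\Omega_D\qquad\text{and}\qquad X^TCv_j=u_j\quad(j=1,\dots,k).
\]
\end{Lemma}

Let $\lmax=\|X^TY\|_2$. From now on, $0<\lambda<\lambda_0\le\lmax$ and
$C_0=C^*(\lambda_0)$. Choose unit vectors $\bar u,\bar v$ with
$X^TY\bar v=\lmax\bar u$, and define
\[
V_1=\begin{cases}Y/\lambda_0-C_0,&\lambda_0<\lmax,\\
X\bar u\bar v^T,&\lambda_0=\lmax,\end{cases}\qquad
V_2=\frac Y\lambda-C_0,\qquad
V_3=V_2-\frac{\ip{V_1}{V_2}}{\|V_1\|_F^2}\,V_1 .
\]
Here $V_1\ne0$, because $Y/\lambda_0\notin\Omega_D$ in the first case and
$\ip{V_1}{Y}=\lmax$ in the second. As $Y/\lmax$ lies in $\Omega_D$, it equals
$C^*(\lmax)$. Therefore
\begin{equation}\label{eq:b}
Y/\lambda_0=C_0+bV_1,\qquad\text{where } b=1 \text{ if }\lambda_0<\lmax
\text{ and } b=0 \text{ if }\lambda_0=\lmax .
\end{equation}

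\begin{Lemma}\label{lem:normal}
We have $\ip{V_1}{C_0-E}\ge0$ for all $E\in\Omega_D$, and $\ip{V_1}{V_2}\ge0$.
\end{Lemma}

\begin{Remark}
For $\lambda_0=\lmax$, Shang and Kong (2019a) specify $V_1$ by the relation
$\ip{V_1}{E}=\|X^TE\|_2$. This cannot hold for all $E$, as one sees on
replacing $E$ by $-E$. What their argument uses is
$\ip{V_1}{E}\le1=\ip{V_1}{C_0}$ for $E\in\Omega_D$. The matrix
$X\bar u\bar v^T$, which is the analogue of the choice of Wang et al. (2015),
has this property. Our proof of Theorem \ref{thm:main} applies unchanged to any
other matrix that has it.
\end{Remark}

\section{Tuning parameter selection rules}

We state the main rule first, because the others come out of its proof.
Throughout, $\delta=1/\lambda-1/\lambda_0$ and $i\in\{1,\dots,r\}$. Theorem
\ref{thm:main} is proved in Appendix A, and the remaining results in Appendix B.

\subsection{PSR+}

The following is Theorem 3.7 of Shang and Kong (2019a). The case
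$\lambda_0=\lmax$ is their Theorem 3.8.

\begin{Theorem}[\textbf{PSR+}]\label{thm:main}
Let $0<\lambda<\lambda_0\le\lmax$. If
\[
\sigma_i\big(X^T(C_0+\tfrac12V_3)\big)<1-\tfrac12\|X\|_2\|V_3\|_F,\tag{PSR+}
\]
then every solution of \eqref{eq:P} satisfies $\rank(B^*(\lambda))\le i-1$.
\end{Theorem}

\subsection{PSR, PSRi and PSRfn}

The proof uses nothing about $V_3$ except that it has the form $V_2-tV_1$ with
$t\ge0$. By \eqref{eq:b}, the matrix $\delta Y=V_2-bV_1$ has this form too.
This leads to the other three rules.

\begin{Corollary}\label{cor:three}
Each of the following conditions implies $\rank(B^*(\lambda))\le i-1$:
\begin{align*}
\sigma_i(X^TC_0)&<1-\delta\|X\|_2\|Y\|_F,\tag{PSR}\\
\sigma_i(X^TC_0)&<1-\|X\|_2\|V_3\|_F,\tag{PSRi}\\
\sigma_i\big(X^T(C_0+\tfrac12\delta Y)\big)&<1-\tfrac12\delta\|X\|_2\|Y\|_F.
\tag{PSRfn}
\end{align*}
\end{Corollary}

These are Theorems 3.1, 3.3 and 3.5 of Shang and Kong (2019a), where the first
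and third conditions are rearranged to say that $\lambda$ exceeds a fraction.
For PSRfn, that fraction must be understood to have a positive denominator, see
Section 4.

When $\lambda_0=\lmax$, every rule gives an explicit sequence of tuning
parameters. Write $d_i=\sigma_i(X^TY)$ and
\[
N=\|X\|_2\|Y\|_F,\qquad
N'=\|X\|_2\big(\|Y\|_F^2-d_1^2/\|X\bar u\|^2\big)^{1/2}.
\]

\begin{Corollary}\label{cor:seq}
Let $\lambda_0=\lmax$ and $d_i<d_1$, and put
\[
f_i(x)=\frac{d_1x}{d_1-d_i+x},\qquad g_i(x)=\frac{d_1(x+d_i)}{2d_1-d_i+x}.
\]
The conditions PSR, PSRi, PSRfn and PSR+ hold when $\lambda$ exceeds $f_i(N)$,
$f_i(N')$, $g_i(N)$ and $g_i(N')$, respectively. In each case
$\rank(B^*(\lambda))\le i-1$.
\end{Corollary}

The sequences $f_i(N)$ and $g_i(N)$ are those of Theorems 3.2 and 3.6 of Shang
and Kong (2019a). The other two are available because $V_1$ is now explicit.

\subsection{Relationships between the rules}

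Let $\Omega_2$ and $\Omega_3$ be the Frobenius balls with diameters
$[C_0,C_0+\delta Y]$ and $[C_0,C_0+V_3]$. Remark 3.1 of Shang and Kong (2019a)
ranks PSR+ above PSRfn on the ground that $\Omega_3\subseteq\Omega_2$. This
inclusion fails in an example of Section 4. The ranking is nevertheless
correct.

\begin{Proposition}\label{prop:order}
For fixed $\lambda$, $\lambda_0$ and $i$, the four conditions satisfy
\[
\mathrm{PSR}\Rightarrow\mathrm{PSRi}\Rightarrow\mathrm{PSR{+}}
\qquad\text{and}\qquad
\mathrm{PSR}\Rightarrow\mathrm{PSRfn}\Rightarrow\mathrm{PSR{+}}.
\]
\end{Proposition}

\section{Numerical examples}

We illustrate the rules on data for which all values can be computed by hand.
Let $X$ be the identity and $Y=\diag(y_j)$ with $y_j>0$. Then the solution of
\eqref{eq:P} is $\diag(\max\{y_j-\lambda,0\})$, see Cai et al. (2010). Table
\ref{tab} lists the thresholds of Corollary \ref{cor:seq} for $i=2$. In the
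first row PSR+ attains the true threshold, and in the second it is strictly
better than the other three rules.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$Y$&PSR&PSRi&PSRfn&PSR+&true threshold\\\hline
$\diag(4,3)$&$10/3$&$3$&$16/5$&$3$&$3$\\\hline
$\diag(12,4,3)$&$52/7$&$60/13$&$68/11$&$108/25$&$4$\\\hline
\end{tabular}
\caption{Values of $\lambda$ above which the rank is at most one}\label{tab}
\end{table}

The first row also confirms the two cautions in Section 3. There
$\lambda_0=4$ and $V_3=\delta\diag(0,3)$. The point
$C_0+\frac32\delta\diag(-1,1)$ lies in $\Omega_3$. Its distance from the center
of $\Omega_2$ is $7\delta/2$, while the radius of $\Omega_2$ is $5\delta/2$.
Hence $\Omega_3\not\subseteq\Omega_2$. Next, take $\lambda=1/2$ and $i=2$. The
denominator in the fractional form of PSRfn is
\[
2\lambda_0-2\lambda_0\sigma_2\big(X^T(C_0+\tfrac12\delta Y)\big)+N=8-27+5<0 .
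\]
So $\lambda$ exceeds the fraction, although the solution has rank two.

\section{Conclusion}

The four tuning parameter selection rules for NMLR can be proved without
duality theory. The matrix $X^TC$ formed from the scaled residual is a
contraction which sends the right singular vectors of the estimator to the left
ones. This property both confines the residual to a ball and converts the ball
into a rank bound. A separate argument confirms that PSR+ applies whenever one
of the other three rules does.

\section*{Appendix A: The proof of the main theorem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:res}}]
For unit vectors $u,v$ and real $\varepsilon$, the objective \eqref{eq:P} is no
smaller at $B+\varepsilon uv^T$ than at $B$. That is,
\[
\varepsilon\,u^TX^TCv\le\big(\|B+\varepsilon uv^T\|_*-\|B\|_*\big)
+\frac{\varepsilon^2}{2\lambda}\|Xu\|^2 .
\]
For $\varepsilon>0$ the bracket is at most $\varepsilon$. Dividing by
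$\varepsilon$ and letting $\varepsilon\downarrow0$ gives $u^TX^TCv\le1$, so
$\|X^TC\|_2\le1$. For $(u,v)=(u_j,v_j)$ and $-s_j<\varepsilon<0$ the bracket
equals $\varepsilon$, and $\varepsilon\uparrow0$ gives $u_j^TX^TCv_j\ge1$.
Since $\|X^TCv_j\|\le1$, this forces $X^TCv_j=u_j$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:normal}}]
Let $E\in\Omega_D$. If $\lambda_0=\lmax$, then
$\ip{V_1}{C_0-E}=1-\bar u^TX^TE\bar v\ge0$. If $\lambda_0<\lmax$, then
\eqref{eq:D} and the convexity of $\Omega_D$ give
$\|V_1\|_F^2\le\|V_1+\varepsilon(C_0-E)\|_F^2$ for $0<\varepsilon\le1$, and the
first claim follows as $\varepsilon\downarrow0$. Taking $E=0$ shows
$\ip{V_1}{C_0}\ge0$. By \eqref{eq:b},
$V_2=(\frac{\lambda_0}{\lambda}-1)C_0+\frac{\lambda_0}{\lambda}bV_1$, so
$\ip{V_1}{V_2}\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Write $V=V_3=V_2-tV_1$, where $t\ge0$ by Lemma \ref{lem:normal}. Let $B$ and
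$C$ be as in Lemma \ref{lem:res}, and put $D=C-C_0$. Then
$V-D=XB/\lambda-tV_1$, and $X^TCv_j=u_j$ gives
\begin{equation}\label{eq:key}
\|\tfrac12V\|_F^2-\|D-\tfrac12V\|_F^2=\ip{V-D}{D}
=\sum_{j=1}^k\frac{s_j}{\lambda}\big(1-u_j^TX^TC_0v_j\big)+t\ip{V_1}{C_0-C}\ge0 .
\end{equation}
Here the sum is nonnegative because $C_0\in\Omega_D$, and the last term is
nonnegative by Lemma \ref{lem:normal} because $C\in\Omega_D$.

Suppose that $k\ge i$, and let $M=X^T(C_0+\frac12V)$. The span of
$v_1,\dots,v_i$ contains a unit vector $w$ orthogonal to the first $i-1$ right
singular vectors of $M$. As $X^TC$ maps the orthonormal vectors $v_j$ to the
orthonormal vectors $u_j$, we obtain from \eqref{eq:key}
\begin{equation}\label{eq:test}
1=\|X^TCw\|\le\|Mw\|+\|X^T(D-\tfrac12V)w\|
\le\sigma_i(M)+\tfrac12\|X\|_2\|V\|_F .
\end{equation}
This contradicts the hypothesis. Hence $k\le i-1$.
\end{proof}

\section*{Appendix B: The proofs of the other results in Section 3}

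\begin{proof}[\textbf{Proof of Corollary \ref{cor:three}}]
The relations \eqref{eq:key} and \eqref{eq:test} hold for $V=V_2-tV_1$ with any
$t\ge0$. The choice $t=b$ gives $V=\delta Y$ and proves PSRfn. Moreover,
\eqref{eq:key} implies $\|D\|_F\le\|V\|_F$. If $k\ge i$, choosing $w$ for the
matrix $X^TC_0$ in place of $M$ therefore gives
$1\le\sigma_i(X^TC_0)+\|X\|_2\|V\|_F$. The cases $V=\delta Y$ and $V=V_3$ prove
PSR and PSRi.
\end{proof}

The last two proofs use the Courant--Fischer formulas (Horn and Johnson, 2013).
For $M\in\R^{p\times q}$, with $S$ ranging over subspaces of $\R^q$,
\begin{equation}\label{eq:CF}
\sigma_i(M)=\max_{\dim S=i}\ \min_{w\in S,\,\|w\|=1}\|Mw\|
=\min_{\dim S=q-i+1}\ \max_{w\in S,\,\|w\|=1}\|Mw\| .
\end{equation}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:seq}}]
Here $C_0=Y/d_1$, $V_2=\delta Y$, $\ip{V_1}{Y}=d_1$ and
$\|V_1\|_F=\|X\bar u\|$. Hence $\|X\|_2\|V_3\|_F=\delta N'$. For $x\ge0$,
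\[
\frac{d_i}{d_1}<1-\delta x\iff\lambda>f_i(x),\qquad
\Big(\frac1{d_1}+\frac\delta2\Big)d_i<1-\frac{\delta x}2\iff\lambda>g_i(x).
\]
This settles the first three rules. The matrix $X^T(C_0+\frac12V_3)$ agrees
with $(\frac1{d_1}+\frac\delta2)X^TY$ on the vectors orthogonal to $\bar v$.
Since $d_i<d_1$, these include the right singular vectors of $X^TY$ numbered
$i,\dots,q$. By \eqref{eq:CF}, its $i$th singular value is at most
$(\frac1{d_1}+\frac\delta2)d_i$, which settles PSR+.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:order}}]
Put $G=X^TC_0$ and $a=\lambda_0\delta$. By \eqref{eq:b},
$\delta Y=V_2-bV_1=aC_0+abV_1$. Together with $\ip{V_1}{C_0}\ge0$, this shows
that
\begin{equation}\label{eq:orth}
\delta Y=V_3+cV_1,\qquad\text{where }\ip{V_3}{V_1}=0\text{ and }c\ge ab .
\end{equation}
In particular $\|V_3\|_F\le\delta\|Y\|_F$, so PSR implies PSRi. By
\eqref{eq:CF}, $\sigma_i(G+\frac12X^TV)\le\sigma_i(G)+\frac12\|X\|_2\|V\|_F$
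for every $V$. So PSR implies PSRfn, and PSRi implies PSR+. We are left to show
that PSRfn implies PSR+.

Let $w_1,\dots,w_q$ be an orthonormal basis of right singular vectors of $G$,
with singular values $1\ge\gamma_1\ge\dots\ge\gamma_q$ (padded with zeros). We
claim that
\begin{equation}\label{eq:ker}
V_1w_j=0\qquad\text{whenever }\gamma_j<1 .
\end{equation}
Such a $w_j$ is orthogonal to every unit vector $v$ with $\|Gv\|=1$. If
$\lambda_0=\lmax$, the claim follows on taking $v=\bar v$. Otherwise, note that
the derivation of \eqref{eq:key} is also valid for $\lambda=\lambda_0$ and
$t=1$. Then $V=0$, so $D=0$, which means that $C_0$ is the scaled residual of
$B^*(\lambda_0)$. Thus $V_1=XB^*(\lambda_0)/\lambda_0$. By Lemma \ref{lem:res},
the row space of $B^*(\lambda_0)$ is spanned by unit vectors $v$ with
$\|Gv\|=1$, and \eqref{eq:ker} follows.

Set $\alpha=1+a/2$, $\rho=\frac12\|X\|_2\|V_3\|_F$ and
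$\eta=\frac12ab\|X\|_2\|V_1\|_F$. The matrices in PSRfn and PSR+ are
\[
M_{fn}=\alpha G+\tfrac12abX^TV_1,\qquad M_+=\alpha G+\tfrac12(ab-c)X^TV_1 .
\]
Suppose that PSR+ fails, that is, $\sigma_i(M_+)\ge1-\rho$. Then
$\alpha\gamma_i\ge1-\rho$. This is clear if $\gamma_i=1$. If $\gamma_i<1$, then
$M_+$ agrees with $\alpha G$ on the span of $w_i,\dots,w_q$ by \eqref{eq:ker},
so $\sigma_i(M_+)\le\alpha\gamma_i$ by \eqref{eq:CF}.

Now let $w=\sum_{j\le i}x_jw_j$ be a unit vector. Write $w=w'+w''$, where $w'$
collects the terms with $\gamma_j=1$. By the Cauchy--Schwarz inequality,
\[
\|\alpha Gw\|\ge\sum_{j\le i}\alpha\gamma_jx_j^2
\ge\|w'\|^2+(1-\rho)\|w''\|^2\ge1-\rho\|w''\| .
\]
Since $V_1w=V_1w'$, it follows that
\[
\|M_{fn}w\|\ge1-\rho\|w''\|-\eta\|w'\|\ge1-\sqrt{\rho^2+\eta^2}
\ge1-\tfrac12\delta\|X\|_2\|Y\|_F,
\]
where the last step uses \eqref{eq:orth}. By \eqref{eq:CF}, the same lower
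bound holds for $\sigma_i(M_{fn})$. So PSRfn fails as well.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bach, F. R. (2008). Consistency of trace norm minimization. \emph{J. Mach.
Learn. Res.} 9, 1019--1048.

Cai, J.-F., Cand\`es, E. J. and Shen, Z. (2010). A singular value thresholding
algorithm for matrix completion. \emph{SIAM J. Optim.} 20, 1956--1982.

El Ghaoui, L., Viallon, V. and Rabbani, T. (2012). Safe feature elimination in
sparse supervised learning. \emph{Pac. J. Optim.} 8, 667--698.

Fan, Z., Fang, H. and Friedlander, M. P. (2021). Cardinality-constrained
structured data-fitting problems. arXiv:2107.11373.

Horn, R. A. and Johnson, C. R. (2013). \emph{Matrix Analysis}, 2nd ed.
Cambridge University Press.

Liu, J., Zhao, Z., Wang, J. and Ye, J. (2014). Safe screening with variational
inequalities and its application to Lasso. \emph{Proc. ICML}. arXiv:1307.7577.

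Shang, P. and Kong, L. (2019a). Tuning parameter selection rules for nuclear
norm regularized multivariate linear regression. arXiv:1901.06478.

Shang, P. and Kong, L. (2019b). Regularization parameter selection for low rank
matrix recovery. arXiv:1909.06960.

Tran, T.-L., Elvira, C., Dang, H.-P. and Herzet, C. (2023). One to beat them
all: ``RYU'' -- a unifying framework for the construction of safe balls.
arXiv:2312.00640.

Wang, J., Wonka, P. and Ye, J. (2015). Lasso screening rules via dual polytope
projection. \emph{J. Mach. Learn. Res.} 16, 1063--1101.

Watson, G. A. (1992). Characterization of the subdifferential of some matrix
norms. \emph{Linear Algebra Appl.} 170, 33--45.

Yamada, H. and Yamada, M. (2021). Dynamic Sasvi: strong safe screening for
norm-regularized least squares. arXiv:2102.04108.

Yuan, M., Ekici, A., Lu, Z. and Monteiro, R. (2007). Dimension reduction and
coefficient estimation in multivariate linear regression. \emph{J. R. Stat.
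Soc. Ser. B} 69, 329--346.

Zhou, Q. and Zhao, Q. (2015). Safe subspace screening for nuclear norm
regularized least squares problems. \emph{Proc. ICML}, PMLR 37, 1103--1112.

\endgroup
\end{document}
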